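\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Superquadratically many transitions in optimal matchings\\ with concave costs on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the changes of the optimal matching between two sets of $n$ points on the real line, with cost $|x-y|^p$, as $p$ runs through $(0,1)$. Buklei constructed configurations with $\Omega(n\alpha(n))$ transitions, where $\alpha$ is the inverse Ackermann function. We raise this worst-case lower bound to $n^2(\log n)^c$ for all large $n$, where $c>0$ is a small absolute constant. In particular, no quadratic upper bound holds. If the points may carry different masses, the lower bound becomes $n^3(\log n)^c$. The construction is recursive, and optimality is certified by explicit dual potentials.
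\end{abstract}

\section{Introduction}

\subsection{The model}

Take points $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$ in $\mathbb R$. For a permutation $\pi\in S_n$ and an exponent $p\in(0,1)$, put
\[
C_p(\pi)=\sum_{i=1}^n|x_i-y_{\pi(i)}|^p,\qquad F(p)=\min_{\pi\in S_n}C_p(\pi).
\]
Following Buklei \cite{Buklei}, we call $p$ a \emph{transition} if $F$ is not real analytic at $p$. We write $V_n^*$ for the largest number of transitions of a configuration with $n$ pairs.

We also consider optimal transport, with the same cost, between two measures of equal total mass with at most $n$ atoms each. Transitions are defined in the same way, and $W_n^*$ denotes the supremum of their number.

\subsection{Main question}

The main theorem of \cite{Buklei} states that, for large $n$,
\[
c_1\,n\alpha(n)\le V_n^*\le n^{c_2\log n}.
\]
The lower bound is barely superlinear, and the simulations reported there pointed to linear growth. How far down could the upper bound be brought? A natural target is $O(n^2)$. There are only $n^2$ pairs $(x_i,y_j)$, so this bound would follow if an average pair entered and left the optimal matching a bounded number of times.

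\subsection{Main result}

We show that this target cannot be reached.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$,
\[
V_n^*\ge n^2(\log n)^c\qquad\text{and}\qquad W_n^*\ge n^3(\log n)^c .
\]
The first bound holds for an alternating configuration in which a single point switches between the same two partners at least $n^2(\log n)^c$ times.
\end{theorem}

For comparison, two fixed matchings with different cost functions can exchange places at most $2n-2$ times \cite[Remark 3.6]{Buklei}.

\begin{remark}
One round of the construction multiplies the number of points by about $4m$, and the number of oscillations of a cost difference by $20m^2$. Since $20>4^2$, every round gains a constant factor over quadratic growth. The parameter $m$ has to be a power of the current size, so there is room for about $\log\log n$ rounds. We do not optimise $c$, and we do not know whether $V_n^*\ge n^{2+c}$ for some $c>0$.
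\end{remark}

\subsection*{Structure of the paper}

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:tools} develops operations on point configurations. Section \ref{sec:round} carries out one round of the recursion, and Section \ref{sec:final} deduces Theorem \ref{thm:main}.

\section{Literature review}\label{sec:lit}

McCann \cite{McCann} proved that optimal plans for concave costs on the line are non-crossing. Delon, Salomon, and Sobolevski \cite{DSS1,DSS2} turned this structure into algorithms. Their local indicators compare a run of neighbouring pairs with one long arc over the shifted run, and the same comparison appears in Lemma \ref{lem:optimal} below. Boerma, Tsyvinski, Wang, and Zhang \cite{BTWZ} apply the model to the sorting of workers into jobs. The dual problem is a maximisation over H\"older functions. This is classical, and Goldman and Trevisan \cite{GT} use it to study random instances.

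The problem of counting transitions is due to Buklei \cite{Buklei}, whose lower bound is the best we know of in the literature. It transfers the construction of Wiernik and Sharir \cite{WS} for envelopes of segments to matchings. We borrow its basic device, a pair of consecutive gaps $r(1+q)$ and $r(1-q)$, which contributes approximately $2pq\,r^p$ to a difference of matching costs.

Recursion on nested parameter intervals is a familiar method in parametric optimisation. It gives the $n^{\Omega(\log n)}$ bounds for shortest paths of Carstensen \cite{Carstensen}, Mulmuley and Shah \cite{MS}, and Gajjar and Radhakrishnan \cite{GR}. From this line of work we also take the use of quadratic weights to make many alternatives optimal in turn. Eppstein \cite{Eppstein} used a recursion to improve an inverse-Ackermann lower bound for parametric spanning trees. In those problems the edge weights can be chosen freely, whereas here $2n$ positions determine all of them. Multiplying oscillations by composition is also the idea behind Telgarsky's depth separation for neural networks \cite{Telgarsky}.

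\section{Set-up and tools}\label{sec:tools}

Let $n$ be large, and put
\[
\eps=\exp\bigl(-(\log n)^{3/4}\bigr),\qquad P=[\tfrac12-\eps,\tfrac12+\eps].
\]
All exponents will lie in $P$. Implied constants are absolute, and $o(1)$ refers to $n\to\infty$. Each round has an integer parameter $m$ with $1/\eps\le m\le n$, and we set
\[
k=\frac{\log m}{\log(1/\eps)}\le(\log n)^{1/4},\qquad\text{so that}\quad 2^{O(k^2)}=\eps^{-o(1)} .
\]
All widths and dilation factors in a round lie between $m^{-O(1)}$ and $m^{O(1)}$. Such a number $d$ satisfies $d^p=(1+o(1))\sqrt d$ on $P$. We write $f\approx g$ for $f-g=O(m^{-100})$.

A function of $p$ is \emph{regular with bound $M$} if it is holomorphic on the disc $|p-\frac12|<\frac1{10}$, real for real $p$, and at most $M$ in modulus. By Cauchy's estimate it is then $O(M)$-Lipschitz on $P$.

\subsection{Potentials and cells}

Fix $p$. A \emph{potential} is a function $\psi$ on the points of a configuration such that
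\begin{equation}\label{eq:holder}
|\psi(z)-\psi(z')|\le|z-z'|^p\quad\text{for all }z,z'.
\end{equation}
A pair $(x,y)$ is \emph{tight} if $\psi(y)-\psi(x)=|x-y|^p$. Every matching costs at least $\sum\psi(y_j)-\sum\psi(x_i)$. Hence, if some matching consists of tight pairs, then the optimal matchings are exactly those consisting of tight pairs. The same holds for transport plans.

A potential on a set $D$ extends to any further points $z'$ by McShane's formula \cite{McShane},
\begin{equation}\label{eq:extend}
\psi(z')=\min_{z\in D}\bigl(\psi(z)+|z-z'|^p\bigr).
\end{equation}
This preserves \eqref{eq:holder} because $|z-z'|^p$ is a metric.

\begin{definition}
A \emph{block} $D$ is an alternating configuration whose first point $a$ and last point $b>a$ are both of type $x$. Its other points are \emph{inner}. Its \emph{size} is its number of points, and its \emph{width} is $\omega=b-a$. Its \emph{value} is the difference of minimum costs
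\[
f(p)=F^{D\setminus\{b\}}(p)-F^{D\setminus\{a\}}(p).
\]
A potential on $D$ is \emph{admissible} if both $D\setminus\{a\}$ and $D\setminus\{b\}$ have tight matchings. In that case $f=\psi(b)-\psi(a)$.

A block is a \emph{cell} on $\Omega\subset P$ if its inner points are within $\eps\omega$ of its midpoint and, for every $p\in\Omega$, it has an admissible potential and $|f|\le\eps^2\omega^p$.
\end{definition}

The simplest cell is a \emph{tent}: three points with gaps $r(1+q)$ and $r(1-q)$, where $|q|\le\eps^2$. Its value is $r^p((1+q)^p-(1-q)^p)$. In any cell, $a$ is tight with some inner point, so \eqref{eq:holder} gives
\begin{equation}\label{eq:height}
\psi(z)-\psi(a)=\bigl(2^{-1/2}+o(1)\bigr)\omega^p\quad\text{for every inner point }z.
\end{equation}

\begin{remark}\label{rmk:regular}
Suppose the value of a cell of size $s$ and width $\omega\ge1$ is analytic on a closed interval. By the identity theorem, it equals there one of the finitely many differences of two matching costs. It therefore agrees there with a regular function with bound $s\omega$.
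\end{remark}

To \emph{glue} a sequence of cells, identify the last point of each with the first point of the next, and shift the potentials so that they agree. The endpoints of the cells are called \emph{joints}. The tight matchings that omit the first points of the cells combine into one that omits the first point of the whole block, and likewise for last points. So only \eqref{eq:holder} needs checking. Let $\bar\psi$ be the piecewise linear function that agrees with $\psi$ at the joints.

\begin{lemma}[Gluing]\label{lem:glue}
Suppose that cells at most $10^5$ places apart have widths within a factor $3$ of each other. Then \eqref{eq:holder} holds for pairs in a common cell, and for all other pairs with
\[
|\bar\psi(z)-\bar\psi(z')|\le0.97\,|z-z'|^p .
\]
This remains true if, in one cell of width at least $m$, the potential is first lowered by a constant $E\in[0,2]$ at all points except one endpoint.
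\end{lemma}

\begin{proof}
On each cell, of width $\omega$ say, \eqref{eq:holder} holds, $\bar\psi$ varies by $o(\omega^p)$, and $0\le\psi-\bar\psi\le0.72\,\omega^p$. By \eqref{eq:height}, these three facts survive the lowering.

Let $z,z'$ have no common cell, with $\psi(z)\ge\psi(z')$ and $r=|z-z'|$. If $z$ is a joint, the claim is immediate. Otherwise $z$ is an inner point of a cell of width $\omega$, and
\[
\psi(z)-\psi(z')\le\bar\psi(z)-\bar\psi(z')+0.72\,\omega^p .
\]
If $r\ge10^4\omega$, the last term is below $0.01r^p$. If $r<10^4\omega$, the points are $O(1)$ cells apart, so $\bar\psi(z)-\bar\psi(z')=o(\omega^p)$. In this case $r\ge0.66\,\omega$ gives $r^p\ge0.8\,\omega^p$, which suffices.
\end{proof}

To \emph{wrap} a block at distance $\ell$, add the points $a'=a-\ell$ and $b'=b+\ell$ of type $y$, then exchange the two types and reflect the line.

\begin{lemma}[Wrapping]\label{lem:wrap}
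Let $D$ have width $\omega$, value $f$ and an admissible potential. Let $\omega+2\ell\ge\omega/\eps$, and put $t=(\ell+\omega)^p-\ell^p$. Suppose that, for both $a'$ and $b'$, the minimum in \eqref{eq:extend} is attained at $a$ or $b$. Then the wrapped block has an admissible potential and value
\[
\max\{-t,\min\{f,t\}\}.
\]
The hypothesis holds if $D$ is a cell. If the minima are attained at the nearer endpoints, the value is $f$.
\end{lemma}

\begin{proof}
Extend $\psi$ by \eqref{eq:extend}. Either new point is tight with an endpoint of $D$, and the rest of $D$ has a tight matching. So $-\psi$ is admissible after the exchange of types. After reflection the value is
\[
\psi(b')-\psi(a')=\min\{f,t\}-\min\{0,f+t\},
\]
as claimed. If the nearer endpoints attain the minima, then $|f|\le t$. Finally, $t=o(\omega^p)$, so by \eqref{eq:height} no inner point of a cell attains either minimum.
\end{proof}

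\subsection{Operations on cells}

\begin{lemma}\label{lem:ops}
Let $1/\eps\le M\le m^{O(1)}$.
\begin{enumerate}
\item \emph{Rescaling.} Reflecting a cell changes the sign of its value, and dilating it by $d$ multiplies its value by $d^p$. By adding $O(k)$ points, a cell of width $\omega$ can be widened to any prescribed width in $[\omega/\eps,m^{O(1)}]$ without changing its value.
\item \emph{Sums.} Given $q\le m^{O(1)}$ cells of width at most $\omega$ and total size $s$, the sum of their values is the value of a cell of size $s+O(qk)$ and width $q^6\omega/\eps^2$.
\item \emph{Regular functions.} Let $\omega^{-p}g$ be regular with bound $\eps^5$, and fix $C$. There is a cell on $P$ of width $\omega$ and size $O_C(k^2)$ whose value is analytic and within $m^{-C}$ of $g$.
\item \emph{Minima.} Let $f$ be the value of a cell of size $s$ and width at most $M$, and let $g$ be regular with bound $M$. For some $\tilde g\approx g$, analytic on $P$, the function $\min\{f,\tilde g\}$ is the value of a cell of size $s+O(k^2)$ and width $M^{O(1)}$. The same holds for maxima.
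\item \emph{Piecewise regular functions.} Let $I_1,\dots,I_N\subset P$ be closed intervals at mutual distances at least $1/M$, and let $g_1,\dots,g_N$ be regular with bound $M$. There is a cell of size $O(Nk^2)$ and width $M^{O(1)}$ whose value on each $I_j$ is analytic and $\approx g_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(1).} The first two claims are clear. To widen, wrap $O(k)$ times, multiplying the width each time by a factor in $[\eps^{-1},\eps^{-2}]$. At each step $t=\Omega(\eps\omega^p)$, which exceeds $|f|$.

\emph{(2).} Widen all cells to $\omega_1=q^5\omega/\eps$. The moduli of their values then sum to at most $\eps^2\omega_1^p/q$. Glue them by Lemma \ref{lem:glue}, and wrap to width $q\omega_1/\eps$. In \eqref{eq:extend}, replacing the nearer endpoint by another point raises the distance term by $\Omega(\sqrt{\eps/q}\,\omega_1^p)$ and lowers $\psi$ by at most $\eps^2\omega_1^p/q$. So the value is preserved.

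\emph{(3).} Take $K=O_C(k)$ tents with parameters $r_j=e^{j/K}$ and $q_j$, for $1\le j\le K$. By (2), the function
\[
\Phi_{\mathbf q}(p)=\sum_{j=1}^Kr_j^p\bigl((1+q_j)^p-(1-q_j)^p\bigr)
\]
is the value of a cell whose width $\omega_0\le\eps^{-3}$ does not depend on $\mathbf q$. It suffices to approximate $g_0=(\omega_0/\omega)^pg$, which is regular with bound $\eps^3$, and then dilate.

Let $T(\mathbf q)$ list the derivatives of $\Phi_{\mathbf q}/(2p)$ of orders $0,\dots,K-1$ at $p=1/2$. Then $T(0)=0$, and $DT(0)=(r_j^{1/2}(j/K)^i)_{i,j}$ is a Vandermonde matrix with scaled columns. By Lagrange interpolation its inverse has norm $2^{O(K^2)}$. Cauchy's estimates give $\|DT(\mathbf q)-DT(0)\|\le2^{O(K^2)}\|\mathbf q\|_\infty$, and bound the corresponding derivatives of $g_0/(2p)$ by $2^{O(K^2)}\eps^3$.

Since $2^{O(K^2)}=\eps^{-o(1)}$, the contraction principle yields $\|\mathbf q\|_\infty\le\eps^2$ such that $\Phi_{\mathbf q}-g_0$ vanishes to order $K$ at $1/2$. This difference is regular with bound $1$, so by the Schwarz lemma its modulus on $P$ is at most $(10\eps)^K$. This is small enough when $K$ is a large multiple of $k$.

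\emph{(4).} Put $\omega_1=M^{60}$, $\omega=64\omega_1/\eps^2$, $\ell=\omega/\eps^{20}$ and $t=(\ell+\omega)^p-\ell^p$. On the disc $|\omega^{-p}t|\le\eps^8$, so $\omega_1^{-p}(t-g)$ is regular with bound $\eps^5$. By (3), there is a cell of width $\omega_1$ with value $t-\tilde g$, where $\tilde g\approx g$ is analytic. By (2), there is a cell of width $\omega$ with value
\begin{equation}\label{eq:threshold}
f-\tilde g+t .
\end{equation}
This value is positive, since $t\asymp\eps^9\omega_1^p\gg M$ on $P$. Wrapping at distance $\ell$ gives the value $\min\{f-\tilde g,0\}+t$. Now subtract $t-\tilde g$. Maxima follow by reflection.

\emph{(5).} Order the intervals from left to right, and note that $N\le M$. Let $p_i$ be the midpoint of the gap after $I_i$, and put $h_i=10M^2(p-p_i)$. On all the intervals $|h_i|\ge5M$, so on $I_j$
\[
g_N+\sum_{i<N}\bigl(\min\{h_i+g_i-g_{i+1},0\}-\min\{h_i,0\}\bigr)=g_j .
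\]
Realise the left side by (1)--(4), with accuracy $m^{-100}/M$ in each use of (3). No minimum changes branch within an interval, so the value is analytic on each.
\end{proof}

\section{Proof of the recursive step}\label{sec:round}

The recursion acts on the following objects.

\begin{definition}
Let $\Delta\ge\max\{s,1/\eps\}$. An \emph{$(s,N,\Delta)$-pair} consists of $N$ closed intervals in $P$, called \emph{windows}, at mutual distances at least $1/\Delta$, together with two cells on their union. The cells have size at most $s$ and width in $[1,\Delta]$. On each window their values $A,B$ are analytic, $|A|\ge500$, and the function
\[
\xi=A+B-\sgn A
\]
takes both of the values $\pm1/10$.
\end{definition}

\begin{lemma}\label{lem:round}
There is an absolute constant $C\ge2$ with the following property for large $n$. If an $(s,N,\Delta)$-pair exists and $m$ is an integer with $\Delta^C\le m\le n$, then there is a pair with parameters
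\[
\bigl(4.02\,ms+Cmk^2,\ \ 20m^2N,\ \ m^C\bigr).
\]
\end{lemma}

Informally, the proof has three steps.

\medskip\noindent
\emph{Step 1. One long arc.} We arrange copies of the two cells in two distant groups. Ramps around the groups force a single arc between them. The ramps reverse inside each window, so every window is used twice, once for each orientation of the arc.

\medskip\noindent
\emph{Step 2. Parabolas.} In each use, the ends of the arc pass through $m^2$ pairs of positions. After a smooth term is subtracted, the value consists of $m^2$ nearly equal parabolic pieces.

\medskip\noindent
\emph{Step 3. New windows.} Two such configurations, half a period out of phase, give ten new windows per piece.

\subsection{Placing the points}

In each window choose closed intervals $I^{+}$ and $I^{-}$ that are mapped onto $[\frac1{20},\frac1{10}]$ by $\xi$ and by $-\xi$, respectively. Let $\Omega$ be the union of these $2N$ intervals, and put $\chi=\pm1$ on $I^\pm$. By Remark \ref{rmk:regular}, $\xi$ is $O(\Delta^2)$-Lipschitz on each window. So the intervals of $\Omega$ are at least $\Delta^{-3}$ apart. From now on $p\in\Omega$.

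\paragraph{Ramps.}
Apply Lemma \ref{lem:ops}(5) with $M=\Delta^3$, widen, and dilate to width $1$. This gives a number $\omega_*=\Delta^{O(1)}$, with $\omega_*\ge\Delta$, that has the following property. For every regular $g$ with bound $1/\omega_*$, there is a cell $Q$ of width $1$ and size $O(\Delta k^2)$ with value $\approx\chi g$. Put
\[
H=\omega_*^3,\qquad w_i=(1+1/H)^i,\qquad d_i=w_0+\dots+w_{i-1}=H(w_i-1).
\]
Let $J$ be the first index with $d_J\ge m^{20}$, and let $L=2d_J\asymp m^{20}$. We use the cell $Q$ for
\[
g=\frac{L^p}{2\sum_{i<J}w_i^p}=\frac{L^p\bigl((1+1/H)^p-1\bigr)}{2(w_J^p-1)} .
\]
This is allowed, since $|g|=O(H^{-2/5})$ on the disc.

A \emph{ramp} is glued from copies of $Q$ dilated by $w_0,\dots,w_{J-1}$. Its width is $L/2$. Between its narrow end and the joint at distance $d$, the potential changes by $\pm\rho(d)+O(m^{-80})$, where
\[
\rho(d)=\alpha_0\bigl((d+H)^p-H^p\bigr),\qquad\rho(L/2)=L^p/2,\qquad\alpha_0=2^{-1/2}+o(1).
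\]
Set $\rho(d)=L^p/2$ for $d>L/2$, so that $\rho$ is concave on $[0,\infty)$. A \emph{flat} is glued from symmetric tents of widths $w_J,w_{J+1},\dots$, continued until the total width exceeds $L^2$. Ramps and flats have $O(H\log m)$ cells each. For large $C$ they therefore have at most $m$ points.

\paragraph{Stations.}
Put $\delta=\eps^6$. For large $C$ we have $m^{-2}=o(\delta)$. Let $e,e'$ be regular with bound $m^{-2}$. A \emph{station} is glued from five cells, in this order:
\begin{itemize}
\item a cell of width $1$ with value $\approx-\delta+e$, and its mirror image;
\item a cell of width $1$ with value $\approx e'$, a symmetric tent of width $2$, and the mirror image of the cell before the tent.
\end{itemize}
A station has width $6$, size $O(k^2)$ and total value $0$. Its \emph{low port} is the joint between the first two cells, a point of type $x$. Its \emph{high port} is the middle point of the tent, a point of type $y$. Relative to the ends of the station, their potentials are $\approx-\delta+e$ and $\approx1+e'$. We call $e$ and $e'$ the \emph{offsets} of the ports. They are specified in Section \ref{sec:costs}.

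\paragraph{Groups.}
For $1\le i\le2m+1$, let $f_i=A$ if $i$ is odd and $f_i=B$ if $i$ is even, with one exception. When $400$ divides $i$, take $f_i\approx B-200\sgn A$. Such a cell is obtained by truncating one extra copy of $A$ at $\pm200$, using Lemma \ref{lem:ops}(4).

Write $i=2j+\kappa$ with $\kappa\in\{0,1\}$, and let $\bar\jmath\in[0,199]$ be the residue of $j$ modulo $200$. Then
\begin{equation}\label{eq:sums}
S_i:=f_1+\dots+f_i=j\xi+\bar\jmath\,\sgn A+\kappa A+O(m^{-99}).
\end{equation}

Put $\nu=m^{-10p}$ and $\theta=m^{-4p}$. The group $X$ consists of stations numbered $0,\dots,2m+1$ from left to right. Between stations $i-1$ and $i$ lies a cell of width $1$ and value $\nu f_i$, made by dilating and widening. The group $Y$ is built in the same way with values $-\nu\theta f_i$. In both groups the stations repeat with period $7$, and $\nu S_i=O(m^{-3})$.

\paragraph{The whole block.}
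Glue, from left to right,
\[
\text{flat},\quad\text{ramp},\quad X,\quad\text{ramp},\quad\text{ramp},\quad Y,\quad\text{ramp},\quad\text{flat}.
\]
In each ramp and flat, the widths increase away from the nearer group. Orient the copies of $Q$ so that, for $\chi=1$, the potential rises away from $X$ and falls away from $Y$. For $\chi=-1$ it then does the opposite. Call this block $D$. The gap between $X$ and $Y$ is $L$, and the widths satisfy the hypothesis of Lemma \ref{lem:glue}.

The block contains at most $2(2m+1)+m/100\le4.02\,m$ copies of the two given cells, and $O(mk^2)$ other points. All its cells have values that are analytic on each interval of $\Omega$.

\subsection{Identifying the optimal matchings}

Let $\psi_0$ be the function obtained by gluing the potentials of the cells. Let $\Sigma$ be the sum of their values. The four ramps cancel, so $\Sigma=o(1)$.

For $\chi=1$, call the low ports of $X$ and the high ports of $Y$ \emph{active}. For $\chi=-1$, the active ports are the high ports of $X$ and the low ports of $Y$. Define
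\[
E=\max\bigl(\psi_0(v)-\psi_0(u)-|u-v|^p\bigr),
\]
where $u$ runs over the active low ports and $v$ over the active high ports. The two middle ramps contribute $L^p+o(1)$, and $|u-v|^p=L^p+o(1)$. Hence $E=1+o(1)$. Thus $\psi_0$ violates \eqref{eq:holder}, and a long arc is needed.

\begin{lemma}\label{lem:optimal}
On $\Omega$ the block $D$ has value $U=\Sigma-\chi E$. One wrapping turns it into a cell with the same value.
\end{lemma}

\begin{proof}
We treat $\chi=1$. The other case is its mirror image, with $X$ and $Y$ exchanged. Define $\psi$ by subtracting $E$ from $\psi_0$ at all points strictly to the right of the joint between the two middle ramps. We show that $\psi$ is admissible.

\emph{Tight matchings.} To omit the first point of $D$, use in every cell the matching that omits its first point. To omit the last point of $D$, match a pair $(u,v)$ attaining $E$. Omit first points in the cells between $u$ and the tent of $v$. Omit last points in the cells to the left of $u$ and to the right of that tent. In both matchings the one modified cell omits its first point, so all pairs are tight.

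\emph{Most pairs satisfy \eqref{eq:holder}.} Let $d_X,d_Y$ denote distances to the intervals occupied by $X,Y$, and put $\Psi=\rho(d_X)-\rho(d_Y)$. Take $z,z'$ with no common cell, and let $r=|z-z'|$. Then
\[
\bar\psi(z')-\bar\psi(z)=\Psi(z')-\Psi(z)+o(r^p).
\]
Indeed, $\psi_0-\Psi$ is constant up to $o(1)$ on the joints. Both $\bar\psi$ and $\Psi$ vary by $o(\omega^p)$ on a cell of width $\omega$. The term $E$ matters only when $r\ge w_{J-1}/3$.

By concavity, $|\rho(d)-\rho(d')|\le\alpha_0|d-d'|^p$. So Lemma \ref{lem:glue} applies if both points are at distance at least $L/2$ from $X$, or both are at distance at least $L/2$ from $Y$.

Otherwise we may assume $d=d_X(z)<L/2$ and $d'=d_Y(z')<L/2$. Put $h=(d+d')/L$. Then $r\ge(1-h)L$, and concavity gives
\[
0\le\Psi(z')-\Psi(z)=L^p-\rho(d)-\rho(d')\le(1-h)L^p\le(1-h)^{1-p}r^p .
\]
If $h\ge1/10$, this is at most $0.95r^p$, and Lemma \ref{lem:glue} applies again.

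\emph{The remaining pairs.} Now $d,d'\le L/10$ and $\psi(z')>\psi(z)$. Put $\mu=L^{p-1}$. The function $r\mapsto r^p$ is $\mu$-Lipschitz for $r\ge L/2$, whereas $\rho(d)\ge2\mu d$ for $d\le L/10$.

If $z$ is not a low port, then every low port $u$ of $X$ satisfies
\[
\psi(z)-\psi(u)\ge\delta/2+\rho(d)\ge\mu|z-u|,
\]
because $|z-u|\le d+O(m)$ and $\mu m=o(\delta)$.

If $z'$ is not a high port, it is a joint or lies in a cell of width at most $1+d'/H$. So every high port $v$ of $Y$ satisfies
\[
\psi(v)-\psi(z')\ge1+\rho(d')-0.72\,(1+d'/H)^p-o(1)\ge\tfrac14+0.99\,\rho(d')\ge\mu|z'-v| .
\]
Here we used $(1+d'/H)^p=1+\rho(d')/(\alpha_0H^p)$.

Consequently, moving $z$ and $z'$ to active ports does not decrease $\psi(z')-\psi(z)-r^p$. For active ports this quantity is at most $0$, by the definition of $E$. Hence $\psi$ is admissible, and the value is $\Sigma-E$.

\emph{Wrapping.} Wrap $D$ to $1/\eps$ times its width. On each flat, $\psi$ is at least its value at the adjacent end of $D$. Every other point is at least $L^2$ from that end. Using such a point in \eqref{eq:extend} raises the distance term by $\Omega(\sqrt\eps L)$ and lowers $\psi$ by only $O(\sqrt L)$. So the nearer endpoints attain the minima. Since $U=O(1)$, Lemma \ref{lem:wrap} gives a cell with value $U$.
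\end{proof}

\subsection{Matching cost differences}\label{sec:costs}

We now choose the offsets so that the cost of the long arc completes to a square. Put
\[
\gamma=98\,p(1-p)L^{p-2},\qquad\lambda=\gamma\theta,\qquad\phi=\frac{\nu}{2\gamma}\Bigl(\frac1{10}-\chi\xi\Bigr).
\]
On $P$ we have $\nu\asymp m^{-5}$, $\theta\asymp m^{-2}$, $\gamma\asymp m^{-30}$ and $\lambda\asymp m^{-32}$.

\begin{lemma}\label{lem:square}
For each $\tau\in\{0,\frac12\}$ the offsets can be chosen so that, on $\Omega$,
\[
U=G+\chi\lambda\Bigl(\min_{0\le j,j'\le m}\bigl(\phi-\tau-j/\theta-j'\bigr)^2+O(m^{-15})\Bigr).
\]
On each interval of $\Omega$, the function $G$ agrees with a regular function with bound $m^{O(1)}$. Moreover, $U$ is analytic on any subinterval where one pair $(j,j')$ attains the minimum with a fixed positive margin.
\end{lemma}

\begin{proof}
The active ports of station $i$ of $X$ and station $i'$ of $Y$ are at distance $L_\chi+7(i'-i)$, where $L_\chi=L+O(m)$. With $\beta_\chi=14pL_\chi^{p-1}$, Taylor's formula gives
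\begin{equation}\label{eq:taylor}
(L_\chi+14h)^p=L_\chi^p+\beta_\chi h-\gamma h^2+O(m^{-47})\qquad(|h|\le m+1).
\end{equation}
For $i=2j+\kappa$ define
\begin{align*}
e_i^\chi&=-\nu(-1)^\kappa\bar\jmath+(\beta_\chi-\nu/10+2\gamma\tau)\,j+\gamma(1+1/\theta)\,j^2,\\
\tilde e_i^\chi&=-\nu\theta(-1)^\kappa\bar\jmath+(-\beta_\chi-\nu\theta/10+2\gamma\theta\tau)\,j+\gamma(1+\theta)\,j^2 .
\end{align*}
These functions are regular with bound $O(m^{-3})$. Each port is active for exactly one sign $\chi$. Give it the offset $\chi e_i^\chi$ if it lies in station $i$ of $X$, and $-\chi\tilde e_i^\chi$ if it lies in station $i$ of $Y$. Then $-E=\min_{i,i'}\sigma_{ii'}$, where
\[
\sigma_{ii'}\approx G_0+\bigl(L_\chi+7(i'-i)\bigr)^p+\chi\nu(S_i+\theta S_{i'})+e_i^\chi+\tilde e_{i'}^\chi .
\]
Here $G_0=-1-\delta-\chi\Sigma_0$, and $\Sigma_0$ is the sum of the cell values between the first points of $X$ and $Y$. Each $\sigma_{ii'}$ is analytic on each interval of $\Omega$.

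First we determine the parities. By \eqref{eq:sums}, up to $O(m^{-99})$,
\[
\chi S_i-(-1)^\kappa\bar\jmath=\chi j\xi+\bigl(\chi\sgn A-(-1)^\kappa\bigr)\bar\jmath+\kappa\chi A .
\]
If $(-1)^\kappa=\chi\sgn A$, this equals $\chi j\xi+\min\{0,\chi A\}$. For the other parity it is larger by at least $|A|-2\bar\jmath\ge100$. Changing $\kappa$ at fixed $j$ changes the distance term by $O(m^{-10})=o(\nu\theta)$. So both minimising indices have the parity given by $(-1)^\kappa=\chi\sgn A$.

For this parity, write $i=2j+\kappa$ and $i'=2j'+\kappa$, and apply \eqref{eq:taylor} with $h=j'-j$. The terms with $\beta_\chi$ cancel. Up to $O(m^{-47})$, the part of $\sigma_{ii'}$ that depends on $(j,j')$ is
\begin{align*}
&\gamma\bigl(j^2/\theta+2jj'+\theta j'^2\bigr)+\bigl(\nu(\chi\xi-\tfrac1{10})+2\gamma\tau\bigr)(j+\theta j')\\
&\qquad=\lambda\bigl(\phi-\tau-j/\theta-j'\bigr)^2-\lambda(\phi-\tau)^2 .
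\end{align*}
Since $U=\Sigma+\chi\min\sigma_{ii'}$, the formula follows with
\[
G=\Sigma+\chi\bigl(G_0+L_\chi^p+\nu(1+\theta)\min\{0,\chi A\}-\lambda(\phi-\tau)^2\bigr).
\]
The signs of $\chi$ and $A$ are constant on each interval of $\Omega$, so Remark \ref{rmk:regular} gives the claim about $G$. Under the margin condition a single $\sigma_{ii'}$ is minimal throughout, and so $U$ is analytic.
\end{proof}

\subsection{Constructing the new windows}

Let $\|\zeta\|$ be the distance from $\zeta$ to the nearest integer. Define
\begin{align*}
A_*(\zeta)&=10^8\min\{\|\zeta\|^2,\tfrac18\}-c_0,& c_0&=10^8/16+5000,\\
B_*(\zeta)&=10^8\min\{\|\zeta-\tfrac12\|^2,\tfrac18\}-c_{1/2},& c_{1/2}&=10^8/16-4998 .
\end{align*}

\begin{lemma}\label{lem:ten}
There are ten disjoint closed intervals in $[0.24,1.01]$ on each of which $|A_*|\ge900$ and $A_*+B_*-\sgn A_*$ takes both values $\pm1/5$. On these intervals, $\|\zeta\|^2$ and $\|\zeta-\frac12\|^2$ avoid the values $\frac18$ and $\frac14$.
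\end{lemma}

\begin{proof}
For $|\eta|\le2$, direct substitution gives the second and third columns below.
\[
\begin{array}{c|c|c|c|c}
\zeta&A_*+B_*&A_*&\text{range of }\eta&\text{intervals}\\ \hline
\frac12+10^{-4}\eta&\eta^2-2&>10^6&|\eta^2-3|\le\frac15&2\\[2pt]
1+10^{-4}\eta&\eta^2-2&<-10^6&|\eta^2-1|\le\frac15&2\\[2pt]
\frac12\pm(\frac14-10^{-4}\eta)&2\eta^2-2&\eta^2+5000(\eta-1)&|2\eta^2-1|\le\frac15&4\\[2pt]
\frac12\pm(\frac14-10^{-4}\eta)&2\eta^2-2&\eta^2+5000(\eta-1)&|2\eta^2-3|\le\frac15,\ \eta>0&2
\end{array}
\]
In the third row $|\eta|\le\sqrt{0.6}$, so $A_*<-900$. In the fourth row $\eta\ge\sqrt{1.4}$, so $A_*>900$. The remaining claims can be read off the table.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
For each $\tau\in\{0,\frac12\}$, take the cell given by Lemmas \ref{lem:optimal} and \ref{lem:square}. Apply four operations from Lemma \ref{lem:ops}:
\begin{enumerate}
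\item subtract a function $\approx G$;
\item dilate by $\Lambda=(10^8/\lambda(\frac12))^2$, noting that $\Lambda^p\lambda=10^8+o(1)$ on $P$;
\item truncate at $\pm10^8/8$;
\item subtract a function $\approx\chi c_\tau$.
\end{enumerate}
Call the resulting values $A'$ for $\tau=0$ and $B'$ for $\tau=\frac12$. These operations add $O(Nk^2)$ points, and $N\le\Delta\le m$. So each cell has size at most $4.02\,ms+O(mk^2)$ and width $m^{O(1)}$.

Let $0\le j,j'<m$, and put $\zeta=\phi-j/\theta-j'$. Since $1/\theta\asymp m^2$, Lemma \ref{lem:square} shows that, whenever $\zeta\in[0.24,1.01]$,
\[
A'=\chi A_*(\zeta)+o(1),\qquad B'=\chi B_*(\zeta)+o(1).
\]
On each interval of $\Omega$, the continuous function $\phi$ takes the value $0$ and a value larger than $m^{24}$. So for each $(j,j')$ and each of the ten intervals of Lemma \ref{lem:ten}, we can choose a closed subinterval that $\zeta$ maps onto it. These are the new windows, and their number is $2N\cdot m^2\cdot10$.

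On a new window, $|A'|\ge500$ and
\[
A'+B'-\sgn A'=\chi\,(A_*+B_*-\sgn A_*)+o(1)
\]
takes both values $\pm1/10$. By the last claim of Lemma \ref{lem:ten}, the minimising pairs and the branches of the truncations are constant there, with a fixed margin. So $A'$ and $B'$ are analytic on the window.

It remains to check separation. Take two new windows in the same interval of $\Omega$, and let $j$ be the index of the first. The ranges of $\phi-j/\theta$ on the two windows are $\Omega(1)$ apart, and this function is $m^{O(1)}$-Lipschitz. Hence the windows are at least $m^{-O(1)}$ apart. Windows in different intervals of $\Omega$ are already separated. None of the implied constants depends on $C$, so a large enough $C$ completes the proof.
\end{proof}

\section{Proof of the lower bounds}\label{sec:final}

\begin{lemma}\label{lem:iterate}
There is a constant $c'>0$ such that, for all large $n$, an $(s,N,\Delta)$-pair exists with $s\le0.81n$, $N\ge n^2(\log n)^{c'}$ and $\Delta\le n^{O(1)}$.
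\end{lemma}

\begin{proof}
Start with the single window $P$, and with
\[
A\approx1000,\qquad B\approx-999+(p-\tfrac12)/\eps .
\]
Lemma \ref{lem:ops}(3), used with $m=\lceil1/\eps\rceil$, makes this a pair with $s_0=O(1)$, $N_0=1$ and $\Delta_0=\eps^{-O(1)}$.

Apply Lemma \ref{lem:round} repeatedly with $m_r=\lceil\Delta_r^C\rceil$, and denote the parameters by $(s_r,N_r,\Delta_r)$. In the first round $k=O(1)$, so $s_1=O(m_0)$ and $N_1=\Omega(s_1^2)$. In later rounds $s_r\ge1/\eps\gg k^2$. Therefore $s_{r+1}\le4.03\,m_rs_r$, and
\[
\frac{N_{r+1}}{s_{r+1}^2}\ge\frac{20}{4.03^2}\cdot\frac{N_r}{s_r^2}\ge\frac65\cdot\frac{N_r}{s_r^2}.
\]

Stop at the last index $R$ with $\Delta_R\le n^{1/(2C)}$. Since $\log\Delta_{r+1}\le2C^2\log\Delta_r$ and $\log\Delta_0=O((\log n)^{3/4})$, we have $R=\Omega(\log\log n)$. Perform one more round with $m=\lfloor n/(5s_R)\rfloor$, which is at least $\sqrt n\ge\Delta_R^C$. The resulting pair has $s\le4.03n/5$ and
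\[
N=20m^2N_R=\Omega\bigl(n^2(6/5)^R\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the pair of Lemma \ref{lem:iterate}. On at least half of its windows, $\sgn A$ has the same value $g\in\{-1,1\}$. Keep only these windows.

Use Lemma \ref{lem:ops} with $m=n$ to build the cell \eqref{eq:threshold} for $f=A+B$. Call it $D$, with endpoints $a,b$ and width $\omega$. Its size is at most $1.7n$, and its value is
\[
f_D=A+B-\tilde g+t,\qquad t=(\ell+\omega)^p-\ell^p .
\]
On each retained window, $f_D-t\approx\xi$ is analytic and takes both signs. So it changes sign at some point $p^*$ of the window.

Add the point $y=b+\ell$, and extend the potential by \eqref{eq:extend}. If $f_D<t$, then $y$ is tight only with $b$. If $f_D>t$, it is tight only with $a$. In either case a tight matching of all the points exists. Hence every optimal matching joins $y$ to $b$ on one side of $p^*$, and to $a$ on the other.

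If $F$ were analytic at $p^*$, then by the identity theorem it would coincide near $p^*$ with the cost of a single matching. That matching would be optimal on both sides, which is impossible. So each retained window contains a transition. The configuration is alternating and has at most $n$ pairs. It can be completed to exactly $n$ pairs by adding distant pairs, as in \cite[Lemma 3.9]{Buklei}. This proves the first bound for any $c<c'$.

For the second bound, build $D$ with $h=\lfloor n/2\rfloor$ in place of $n$. Give every point of $D$ mass $h$. Place unit masses of type $y$ at $b+\ell_1,\dots,b+\ell_h$, where the $\ell_i$ are distinct and close to $\ell$. Each measure has at most $n$ atoms, and the total masses agree.

Put $t_i=(\ell_i+\omega)^p-\ell_i^p$. If the $\ell_i$ are close enough to $\ell$, then every $f_D-t_i$ changes sign in every retained window. These points differ for different $i$, since the numbers $t_i(p)$ are distinct for each $p$. Extend the potential to all the new atoms by \eqref{eq:extend}. The tight matchings of the $h$ configurations $D\cup\{b+\ell_i\}$ add up to a tight transport plan. As before, each sign change switches the source of the atom $b+\ell_i$ in every optimal plan. The optimal cost is a minimum of finitely many analytic functions, so each sign change is a transition. Therefore
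\[
W_n^*\ge h\cdot\tfrac12h^2(\log h)^{c'}\ge n^3(\log n)^c
\]
for large $n$.
\end{proof}

\end{document}
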